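# Item-Level Bid Prices for Etail Order Fulfillment with Diffuse Baskets: Asymptotic Optimality at Every Inventory Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-item fulfillment model of Jasin and Sinha (2014), in which $T$ independent and identically distributed orders are assigned on arrival to facilities with finite stock. Existing near-optimality guarantees for this model need a large stock of each item. We replace that requirement by a condition on demand alone. The *lift* of two items is the probability that they are ordered together, divided by the product of their individual order probabilities. Fix the maximum order size, the number of facilities, and a bound on the costs. If the lifts within a typical order are $o(T)$, then for every catalog and every inventory, some randomized bid-price policy costs only $o(T)$ more than the optimal dynamic policy. The prices of an item depend only on time and on its own past shipments. A variant with centrally corrected bookkeeping converges at a polynomial rate. When demand is a mixture of $R$ segments, within each of which items are chosen independently, we compute a policy within $\varepsilon T$ of optimal in time $2^{O(R)}$ times a polynomial, for any fixed $\varepsilon$. Finally, we show that the condition on lifts cannot be dropped, and that the approximation problem is NP-hard when $R$ is unrestricted.

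## 1 Introduction

An online retailer can receive millions of orders between two replenishments and still sell most of its products only a few times. The first fact is the usual motivation for a fluid analysis of order fulfillment. The second fact lies outside that analysis, which fixes the catalog and sends the stock and demand of every item to infinity.

A small example shows what is lost. A bookseller has two warehouses, East and West, and each holds one copy of a million titles. A title sells about once per cycle. Most orders are for one book, and either warehouse serves them equally well. Some orders are for two unrelated books, and these need a second box unless one warehouse has both. Expected demand is below supply, so the fluid linear program (LP) predicts no splits and no stock-outs. In reality, titles are soon down to their last copy. If single-book orders are routed at random, the last copies of two titles are in the same place half the time. If every title is drained from West first, they always are. Good decisions must respond to individual units, and they must be coordinated across titles.

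This leads to our question. Is a large *total* number of orders enough to make the multi-item dynamic program decompose by item, however small the individual inventories are? We show that it is, provided that the total is large compared with the strength of association between items ordered together.

### 1.1 This paper and our contributions

We summarize demand by one number $\rho$, which is essentially the largest lift in a random order divided by $T$. The number $\rho$ does not involve inventories. It tends to zero under the scaling of Jasin and Sinha (2014), and also when the catalog grows as fast as $T$ while the number of customer segments stays fixed. Throughout, the maximum order size $n$ and the number of facilities $K$ are fixed, and costs are bounded.

Our main result is that item-level bid prices lose only $o(T)$ against the optimal dynamic policy whenever $\rho\to0$ (Theorem 1). The prices of a slow-moving item come from a single-item dynamic program in which the other items of a basket appear as independent random prices. With a centrally corrected ledger, the loss is $O(T\rho^{1/(8n+5)})$ (Theorem 2). Items may differ arbitrarily in popularity, costs, and stock. Only pairs of items are restricted, so that, for example, any two items of a basket may determine the rest.

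The main difficulty is the lower bound on the optimal cost. The fluid LP can be loose by order $T$, and the optimal policy may correlate the inventories of different items in any way it likes. We show that revealing the histories of a small random set of items makes the items of a typical order nearly independent, while barely changing the law of arrivals.

We then turn to computation. For demand with $R$ segments, solving $2^{O(R)}$ polynomial-size LPs yields a policy within $\varepsilon T$ of optimal at every inventory level (Theorem 3). For unrestricted $R$ the problem is NP-hard, even with two-item orders and small $\rho$ (Theorem 4). This is in contrast to the fluid regime, where two-item orders are easy.

The results are asymptotic in nature. The exponent in Theorem 2 is small, the constants in Theorem 3 are very large, and we report no numerical experiments.

Section 2 gives the model. Section 3 constructs the prices, Section 4 proves the lower bound, and Section 5 analyzes the policies. Section 6 gives the approximation scheme and Section 7 the negative results. Proofs omitted from the text are in the appendix.

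### 1.2 Literature Review

Xu et al. (2009) and Acimovic and Graves (2015) demonstrated the value of non-myopic fulfillment. Jasin and Sinha (2014) introduced the model used here. As all inventories grow, they prove that an exponential-size LP gives an asymptotically optimal policy, and that correlated rounding of a compact LP loses a factor of about $n/4$. Ma (2023) improved this factor to the order-optimal $1+\ln n$. Amil et al. (2022) give a finite-inventory guarantee that approaches one as the smallest inventory grows. Chen et al. (2026) give competitive ratios for two-layer networks under adversarial demand. We know of no earlier result that approaches the optimal cost of this model when inventories stay bounded.

Russo and Waldon (2026) find that a model with independent in-stock indicators predicts consolidation probabilities accurately in a large network. Their model describes inventory snapshots, whereas we ask whether a product-form description suffices for optimal control.

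Decomposition by resource is a standard heuristic in network revenue management (Topaloglu 2009), where constant-factor guarantees are known at all capacities (Ma et al. 2020). Our regime is analogous to the diverse-routing limit of loss networks (Kelly 1991, Hunt and Laws 1993). Mean-field control justifies product approximations for exchangeable agents (Gast et al. 2012, Cecchin 2021). Jackson and Lacker (2023) treat heterogeneous diffusions under convexity or smallness assumptions, and Devey (2025) considers pairwise interaction through controls. Our problem is neither exchangeable nor convex, and one decision moves up to $n$ items at once.

Several of our tools are borrowed. Conditioning on a few variables to remove correlation is due to Montanari (2008), Barak et al. (2011), and Raghavendra and Tan (2012). Jain et al. (2019) use it for static mean-field bounds, under a Frobenius-norm condition of Basak and Mukherjee (2017) that resembles our condition on $\rho$. The sampling step in Lemma 4 is similar to an argument of Katz and Trevisan (2000). Guessing aggregate statistics and then solving an LP follows Arora et al. (1999).

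## 2 Model Description

### 2.1 Basic Setting

Items are indexed by $i$, facilities by $k\in\{1,\dots,K\}$, and regions by $j$. An order is a pair $\omega=(q,j)$, where $q$ is a set of at most $n$ items. The empty set represents no arrival. We write $\omega\ni i$ if $i\in q$. The orders $\omega_1,\dots,\omega_T$ are independent with known law $\lambda$.

Facility $k$ starts with $S_{ki}\in\mathbb Z_+$ units of item $i$ and is not replenished. Facility 1 is a back-up with unlimited stock. Each order must immediately receive an assignment $\sigma:q\to\{1,\dots,K\}$, at cost

$$C_\omega(\sigma)=\sum_{i\in q}c_{\sigma(i)ij}+\sum_{k\in\sigma(q)}b_{kj}.$$

Costs are nonnegative and scaled so that $c_{kij}+b_{kj}\le1$. Hence $0\le C_\omega\le n$. Let $J^*$ be the minimum expected cost over non-anticipating policies that respect the inventories.

Our policies may name a facility that is out of stock. The item then ships from facility 1, which adds at most 1 to the cost. Let the *counter* $N_{it}\in\mathbb Z_+^K$ record how often each facility was named for item $i$ before period $t$, and put $g_i(x)=\sum_{k\ge2}(x_k-S_{ki})^+$. The realized cost is at most the *nominal cost*

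$$\sum_tC_{\omega_t}(\sigma_t)+\sum_ig_i(N_{i,T+1}).$$

Each $g_i$ is 1-Lipschitz in the $\ell_1$ norm, which we write as $\|\cdot\|$. Total variation distance is $\mathrm{TV}$, entropy is $H$, and $e_k$ is the $k$th unit vector. Unless stated otherwise, constants in $O(\cdot)$ depend only on $n$ and $K$.

### 2.2 Asymptotic Scaling and Performance Measure

Let $p_i>0$ be the probability that an order contains $i$, so that $\sum_ip_i\le n$. Let $p_{ii'}$ be the probability that it contains the distinct items $i$ and $i'$. Define

$$\mathrm{lift}(i,i')=\frac{p_{ii'}}{p_ip_{i'}},\qquad 
\rho=\frac1T+\sum_\omega\lambda_\omega\min\Big\{1,\ \max_{i\ne i'\in q}\frac{\mathrm{lift}(i,i')}{T}\Big\},$$

where an empty maximum is zero. We consider arbitrary sequences of instances with $\rho\to0$, and measure a policy by its expected cost minus $J^*$. If $J^*\ge c_0T$ for a constant $c_0>0$, a loss of $o(T)$ means a competitive ratio tending to one.

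We say that demand has *$R$ segments* if it is generated as follows. Segment $s\in\{1,\dots,R\}$ occurs with probability $\alpha_s$. It has a region $j_s$ and at most $n$ slots. Slot $\ell$ independently draws one item from an arbitrary distribution $\nu_{s\ell}$. The slots of one segment have disjoint supports, so that no item is requested twice in an order.

**Lemma 1** *We have $\rho\le(1+n^2\,\mathrm{rank}(p_{ii'}))/T$, where the matrix $(p_{ii'})$ has zero diagonal. With $R$ segments, $\rho\le(1+n^3R)/T$.*

Thus $\rho=O(1/T)$ for a fixed catalog, and also for a fixed number of segments with any catalog. In the second case the fluid LP can be uninformative. Take $T$ equally popular items, each ordered alone, with one free unit at each of facilities 2 and 3 and a back-up cost of 1. Then $\rho=1/T$ and the LP value is zero, but $J^*/T\to3/e-1$.

## 3 The Product-Form Program

Fix $\varepsilon$ such that $1/\varepsilon\ge2$ is an integer, and let $L=\varepsilon^{-2}$. Item $i$ is *slow* if $Tp_i\le L$, and *fast* otherwise. Only slow items carry a state. We write $x_q$ for the states of the slow items in $q$, and omit the state argument for a fast item.

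A *plan* $\Pi$ has two parts. The first is a randomized rule $\pi_t(\sigma\mid\omega,x_q)$. The second is a Markov chain on $\mathbb Z_+^K$ for each slow item $i$. This chain starts at 0. In period $t$ it moves from $x$ to $x+e_k$ with probability $a_{it}(k\mid x)$, and otherwise stays put. Let $\mu_{it}$ be its law at the start of period $t$.

A plan is evaluated as if items were independent. Let $P_t$ be the law of $(\omega,x_q,\sigma)$ when $\omega\sim\lambda$, the states $x_i\sim\mu_{it}$ are independent, and $\sigma\sim\pi_t$. The rate at which the rule sends item $i$ in state $y$ to facility $k$ is

$$r_{it}(k\mid y)=\sum_{\omega\ni i}\lambda_\omega\,\mathbf E_y\big[\pi_t(\sigma(i)=k\mid\omega,x_q)\big].$$

Here $\mathbf E_y$ sets $x_i=y$ and draws the other states from their laws $\mu_{i't}$. For a fast item, let $U_i=\sum_tr_{it}(\cdot)\in\mathbb R^K$. The *cost* and the *defect* of the plan are

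$$J(\Pi)=\sum_t\mathbf E_{P_t}[C_\omega(\sigma)]+\sum_{i\text{ slow}}\sum_x\mu_{i,T+1}(x)g_i(x)+\sum_{i\text{ fast}}g_i(U_i),$$

$$D(\Pi)=\sum_t\sum_{i\text{ slow}}\sum_x\mu_{it}(x)\,\|r_{it}(\cdot\mid x)-a_{it}(\cdot\mid x)\|.$$

The plan is *consistent* if $a=r$. By forward recursion, every rule determines exactly one consistent plan. The *product-form program* is

$$J_{PF}=\min\{J(\Pi):\Pi\text{ is consistent}\}.$$

With no slow items, this is the exact LP of Jasin and Sinha (2014) in penalty form. In general it is nonconvex, but it has two useful properties. First, inconsistency can be repaired at linear cost.

**Lemma 2** *Every plan satisfies $J_{PF}\le J(\Pi)+D(\Pi)$.*

Second, there is a near-optimal solution described by prices. Write $\operatorname{smin}_\sigma f(\sigma)=-\varepsilon\ln\sum_\sigma e^{-f(\sigma)/\varepsilon}$.

**Lemma 3** *There is a consistent plan $\Pi^\varepsilon$ with $J(\Pi^\varepsilon)\le J_{PF}+O(\varepsilon T)$ whose rule is*

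$$\pi_t(\sigma\mid\omega,x_q)\ \propto\ \exp\Big(-\frac1\varepsilon\Big[C_\omega(\sigma)+\sum_{i\in q}v_{it}(\sigma(i)\mid x_i)\Big]\Big).\tag{1}$$

*The prices of a fast item are constants. For a slow item, $v_{it}(k\mid y)=V_{i,t+1}(y+e_k)-V_{i,t+1}(y)$, where $V_{i,T+1}=g_i$ and*

$$V_{it}(y)=V_{i,t+1}(y)+\sum_{\omega\ni i}\lambda_\omega\,\mathbf E_y\Big[\operatorname{smin}_\sigma\Big\{C_\omega(\sigma)+\sum_{i'\in q}v_{i't}(\sigma(i')\mid x_{i'})\Big\}\Big].\tag{2}$$

*All prices lie in $[0,1]$, and $|v_{it}-v_{i,t+1}|\le p_i$.*

Equation (2) is a dynamic program for item $i$ alone. Our first policy applies the resulting prices to the actual counters.

---

**Item Bid-Price Control (IBC)**

Input: the prices of Lemma 3.

In period $t$, given the order $\omega=(q,j)$:

1. Each $i\in q$ quotes the prices $v_{it}(\cdot\mid N_{it})$.
2. Draw $\sigma$ from (1) and ship accordingly, using facility 1 for any item that is out of stock at the named facility.

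---

**Theorem 1** *If $\rho\le\exp(-8n/\varepsilon^2)$, then the expected cost of IBC is at most $J^*+O(\varepsilon T)$. The constant depends only on $n$ and $K$.*

Choosing $\varepsilon$ as small as the theorem allows gives a loss of $O(T/\sqrt{\ln(1/\rho)})$, uniformly over catalogs and inventories. The benchmark sees the whole inventory state, while IBC sees at most $n$ counters. The next two sections prove the theorem.

## 4 A Lower Bound on the Optimal Cost

**Proposition 1** *If $\rho\le\varepsilon^{8n+5}$, then $J_{PF}\le J^*+O(\varepsilon T)$.*

### 4.1 A Simple Example

Diffuse demand does not make inventories independent. The bookseller could use the first order of the cycle to decide whether all titles are drained from East or from West. Any two titles would then be strongly correlated. However, this correlation disappears once we observe the histories of a few titles.

A general policy can create new correlations at any time, so we will observe histories over the entire horizon. This reveals something about future orders and biases their law. The proof shows that there is enough room to remove the correlation while keeping the bias small.

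### 4.2 General Setting

For $\delta\in(0,1]$, call an order *regular* if every pair of items in it has lift at most $\delta T$. Irregular orders have total probability at most $\rho/\delta$. The regular orders containing $i$ and $i'$ have total probability at most $\delta Tp_ip_{i'}$, which is at most $\delta Lp_i$ when $i'$ is slow. Hence, for every item $i$,

$$\sum_{\omega,\omega'\ni i\text{ regular}}\lambda_\omega\lambda_{\omega'}\,\mathbf 1\{\omega,\omega'\text{ share a slow item other than }i\}\le n\delta Lp_i^2.\tag{3}$$

Let $\mathcal M$ be a set of slow items, and let $(X_i)_{i\in\mathcal M}$ be finitely valued random variables with any joint law. For $A\subseteq\mathcal M$, define

$$I_\omega(A)=\sum_{i\in q\cap\mathcal M}H(X_i\mid X_A)-H(X_{q\cap\mathcal M}\mid X_A).$$

This is the expected relative entropy between the conditional law of $X_{q\cap\mathcal M}$ and the product of its conditional marginals.

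**Lemma 4** *Suppose that $H(X_i)\le h$ for all $i$. For every integer $m\ge1$ and $\beta\in(0,1]$, there is a random set $A\subseteq\mathcal M$ with $P(i\in A)\le m\beta$ for all $i$ and*

$$\mathbf E_A\sum_{\omega\text{ regular}}\lambda_\omega I_\omega(A)\le nh\Big(\frac1m+\sqrt{n\delta L\beta^{1-n}}\Big).$$

**Proof.** Fix $i\in\mathcal M$. Write $q_{-i}=(q\cap\mathcal M)\setminus\{i\}$ and $F(A)=H(X_i\mid X_A)$. The function $F$ is nonincreasing and takes values in $[0,h]$. Sums below run over regular $\omega\ni i$.

Let $A'$ contain each item of $\mathcal M$ independently with probability $\beta$, and put

$$W=\sum_\omega\lambda_\omega\beta^{-|q_{-i}|}\mathbf 1\{q_{-i}\subseteq A'\},\qquad w=\mathbf EW=\sum_\omega\lambda_\omega\le p_i.$$

Two terms of $W$ are independent if their sets are disjoint. Otherwise their covariance is at most $\lambda_\omega\lambda_{\omega'}\beta^{1-n}$. By (3), $\mathrm{Var}\,W\le n\delta L\beta^{1-n}p_i^2$.

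For any fixed $A$, monotonicity gives $\mathbf E[WF(A\cup A')]\le\sum_\omega\lambda_\omega F(A\cup q_{-i})$. Also $\mathbf E[(w-W)F(A\cup A')]\le h\sqrt{\mathrm{Var}\,W}$. Therefore

$$\sum_\omega\lambda_\omega\big[F(A)-F(A\cup q_{-i})\big]\le w\big[F(A)-\mathbf EF(A\cup A')\big]+h\sqrt{\mathrm{Var}\,W}.$$

Now let $A$ be the union of a random number of independent copies of $A'$, that number being uniform on $\{0,\dots,m-1\}$. The first term on the right telescopes, and its expectation is at most $p_ih/m$.

The bracket on the left is the mutual information of $X_i$ and $X_{q_{-i}}$ given $X_A$. By the chain rule, the sum of these brackets over $i\in q\cap\mathcal M$ is at least $I_\omega(A)$. Summing over $i$ and using $\sum_ip_i\le n$ proves the lemma. ■

**Proof of Proposition 1.** Fix a deterministic optimal policy, with counters $N_{it}$. Let $\sigma_t(\omega)$ be the assignment it would use if $\omega$ arrived in period $t$. Both are functions of $\omega_1,\dots,\omega_{t-1}$. Set $\delta=\varepsilon^{8n+4}$, so that irregular orders have probability at most $\varepsilon$.

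STEP 1: *Choosing what to reveal.* Split the horizon into $B=\varepsilon^{-3}$ blocks of at most $\lceil T/B\rceil$ consecutive periods. Let $\mathcal M=\{i:\varepsilon\le Tp_i\le L\}$. For $i\in\mathcal M$, let $X_i$ list the values of its counter at the starts of the blocks.

The variable $X_i$ is determined by at most $BK$ nonnegative integer increments, whose means sum to at most $Tp_i$. A nonnegative integer variable of mean $u$ has entropy at most $\ln(1+u)+u\ln(1+1/u)$, which is increasing and concave in $u$. Hence

$$H(X_i)\le Tp_i\big(1+\ln(1+BK/\varepsilon)\big)=O(Tp_i/\varepsilon).$$

Apply Lemma 4 with $h=O(\varepsilon^{-3})$, $m=\varepsilon^{-5}$, and $\beta=\varepsilon^8$. Then $\delta L\beta^{1-n}=\varepsilon^{10}$, so the bound in the lemma is $O(\varepsilon^2)$. Moreover, $\mathbf E_AH(X_A)\le m\beta\sum_iH(X_i)=O(\varepsilon^2T)$. We may therefore fix a set $A$ such that $Z=X_A$ satisfies

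$$H(Z)=O(\varepsilon^2T),\qquad\sum_{\omega\text{ regular}}\lambda_\omega I_\omega(A)=O(\varepsilon^2).\tag{4}$$

STEP 2: *Extracting a plan.* For each value $z$ of $Z$, define a plan $\Pi^z$ by

$$a_{it}(k\mid x)=P(N_{i,t+1}=x+e_k\mid N_{it}=x,\,Z=z),$$

$$\pi_t(\sigma\mid\omega,x_q)=P(\sigma_t(\omega)=\sigma\mid N_{qt}=x_q,\,Z=z),$$

with arbitrary choices on null events. By induction on $t$, its marginal $\mu_{it}$ is the law of $N_{it}$ given $Z=z$.

STEP 3: *Comparing three laws of $(\omega,x_q,\sigma)$.* Let $Q_t^z$ be the true law in period $t$, given $Z=z$. Let $\tilde Q_t^z$ be the law obtained by replacing $\omega_t$ with an independent draw from $\lambda$. Let $P_t^z$ be the law of the plan $\Pi^z$.

Orders are independent and $Z$ is a function of them. The chain rule for relative entropy thus gives

$$\sum_t\mathbf E\,\mathrm{KL}\big(\mathrm{Law}(\omega_t\mid\omega_1,\dots,\omega_{t-1},Z)\,\big\|\,\lambda\big)=H(Z).$$

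By Pinsker's inequality, Cauchy–Schwarz, and (4),

$$\sum_t\mathbf E\,\mathrm{TV}(Q_t^Z,\tilde Q_t^Z)\le\sqrt{TH(Z)/2}=O(\varepsilon T).$$

The laws $\tilde Q_t^z$ and $P_t^z$ differ only in how $x_q$ is drawn. The first uses the conditional law of $N_{qt}$, and the second uses the product of its marginals. Replace $N_{it}$ by its value at the start of the block if $i\in\mathcal M$, and by 0 for any other slow item. Each replacement changes the counter with probability at most $\varepsilon$. The new variables are functions of the respective $X_i$, or are constants. So, for each $\omega$, Pinsker's inequality bounds the expected distance between the two laws of $x_q$ by $2n\varepsilon+\sqrt{I_\omega(A)/2}$. Use this bound and (4) for regular orders, and the bound 1 for the others. Altogether,

$$\sum_t\mathbf E\,\mathrm{TV}(Q_t^Z,P_t^Z)=O(\varepsilon T).\tag{5}$$

STEP 4: *Comparing costs.* For a slow item, the event $\{i\in q,\ x_i=x,\ \sigma(i)=k\}$ has probability $\mu_{it}(x)a_{it}(k\mid x)$ under $Q_t^z$, and $\mu_{it}(x)r_{it}(k\mid x)$ under $P_t^z$.

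For a fast item, consider the event $\{i\in q,\ \sigma(i)=k\}$. Summed over $t$, its probability is at most $S_{ki}$ under $Q_t^z$, and equals $U_{ik}$ under $P_t^z$.

Each outcome belongs to at most $n$ of all these events. Hence the defect and the fast-item penalties total at most $2n\sum_t\mathrm{TV}(Q_t^z,P_t^z)$. The slow-item penalties vanish because the optimal policy is feasible. Since $0\le C_\omega\le n$,

$$J(\Pi^z)+D(\Pi^z)\le\mathbf E\Big[\sum_tC_{\omega_t}(\sigma_t(\omega_t))\,\Big|\,Z=z\Big]+3n\sum_t\mathrm{TV}(Q_t^z,P_t^z).$$

By Lemma 2, the left side is at least $J_{PF}$. Averaging over $z$ and applying (5) completes the proof. ■

## 5 Improving the Bound

We must still implement a plan in the real system. Under IBC, an item that departs from the plan affects its basket-mates, which affect theirs in turn. This is the source of the exponential in Theorem 1.

We can stop the spread by computing prices from a *ledger* $X_{it}$ in place of the counter $N_{it}$. The ledger is occasionally adjusted so that each item follows its planned chain exactly, whatever the other items do. The construction applies to any plan with $\sum_ka_{it}(k\mid x)\le p_i$, and in particular to any consistent plan.

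---

**Ledger Control (LC)**

Input: a plan and a threshold $\delta$ defining regular orders. All ledgers start at 0.

In period $t$:

1. For each item, let $\hat r_{it}(k)=\sum_{\omega\ni i\text{ regular}}\lambda_\omega\,\pi_t(\sigma(i)=k\mid\omega,X_{qt})$.
2. Observe $\omega=(q,j)$, draw $\sigma$ from $\pi_t(\cdot\mid\omega,X_{qt})$, and ship as in IBC.
3. For each slow item $i$, write $a_k=a_{it}(k\mid X_{it})$, $\hat r_k=\hat r_{it}(k)$, and $\kappa=\sum_k\min\{a_k,\hat r_k\}$. Using independent randomness for each item:
   - If $\omega$ is regular, $i\in q$, and $\sigma(i)=k$, add $e_k$ to the ledger with probability $\min\{1,a_k/\hat r_k\}$.
   - If nothing was added, add at most one unit vector, choosing $e_k$ with probability $(a_k-\hat r_k)^+/(1-\kappa)$.

---

**Proposition 2** *Let $1/T\le\delta\le L^{-2}$ and $\xi=L\sqrt\delta+\rho/\delta$.*

*(a) For every plan $\Pi$ as above, the expected cost of LC is at most $J(\Pi)+D(\Pi)+O((\varepsilon+\xi)T)$.*

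*(b) The expected cost of IBC is at most $J(\Pi^\varepsilon)+O((\varepsilon+Le^{nL}\xi)T)$.*

**Theorem 2** *If $\rho\le\varepsilon^{8n+5}$, then LC with the plan $\Pi^\varepsilon$ and $\delta=\varepsilon^{8n+4}$ has expected cost at most $J^*+O(\varepsilon T)$. Moreover, $|J^*-J_{PF}|=O(\varepsilon T)$.*

Choosing $\varepsilon$ as small as possible gives a loss of $O(T\rho^{1/(8n+5)})$. Shipments are still decided by item-level prices. Only the bookkeeping uses the state of other items.

**Proof of Theorems 1 and 2.** The hypothesis of Theorem 1 implies that of Theorem 2, because $\ln(1/\varepsilon)\le L/2$. In both cases, Lemma 3 and Proposition 1 give

$$J(\Pi^\varepsilon)\le J_{PF}+O(\varepsilon T)\le J^*+O(\varepsilon T).$$

For Theorem 2, we have $\delta\ge\rho\ge1/T$ and $\xi\le2\varepsilon$, so Proposition 2(a) applies. Since no policy costs less than $J^*$, it also gives $J^*\le J_{PF}+O(\varepsilon T)$.

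For Theorem 1, take $\delta=\sqrt\rho$. Then $\xi\le2Le^{-2nL}$, so $Le^{nL}\xi=O(\varepsilon)$, and Proposition 2(b) applies. ■

## 6 An LP-Based Approximation Scheme

Theorems 1 and 2 rely on the solution of a nonconvex program. For segmented demand, a bounded amount of guessing per segment makes the problem linear.

**Theorem 3** *Fix $n$, $K$, and $\varepsilon>0$. Given an instance with $R$ segments and arbitrary inventories, one can compute a policy of expected cost at most $J^*+\varepsilon T$ in time $2^{cR}$ times a polynomial in $T$ and the input size. The constant $c$ and the polynomial depend only on $n$, $K$, and $\varepsilon$.*

The idea is that, under (1), an item affects its basket-mates only through its *offer*: the vector of variable costs plus prices. We round offers to the grid $\mathcal W=(\varepsilon^4\mathbb Z\cap[0,2])^K$. For an order from segment $s$ with offers $w_\ell$, we assign slots to facilities according to

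$$\Gamma_s(\sigma\mid w)\ \propto\ \exp\Big(-\frac1\varepsilon\Big[\sum_{k\in\text{range}(\sigma)}b_{kj_s}+\sum_\ell w_\ell(\sigma(\ell))\Big]\Big),$$

rounded to a rational distribution within $\varepsilon^3$ in total variation.

Split the horizon into $\varepsilon^{-6}$ blocks of nearly equal length. A *guess* $\phi$ specifies a distribution on $\mathcal W$ for every segment, slot, and block. Each distribution is taken from a fixed rational $\varepsilon^4$-net in $\ell_1$, so there are at most $2^{cR}$ guesses. Write $\phi_{s\ell t}$ for the distribution that applies in period $t$.

A guess determines two sets of constants. Let $\bar b_{st}$ be the expected fixed cost when all slots draw independent offers from $\phi$. Let $\gamma_{s\ell t}(k\mid w)$ be the probability that slot $\ell$ goes to $k$ when it offers $w$ and the other slots draw from $\phi$.

The variable $z_{ist}(x,w)\ge0$ is the probability that item $i$ is in state $x$ in period $t$ and would offer $w$ to segment $s$. States satisfy $\|x\|\le T$, slow items start at 0, and a fast item has one state, of mass 1. The linear program $\mathrm{LP}(\phi)$ is

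$$
\begin{aligned}
\min\quad&\sum_{s,t}\alpha_s\bar b_{st}+\sum_{i,s,t,x,k}c_{kij_s}f_{ist}(x,k)+\sum_{i\text{ slow}}\sum_x\mu_{i,T+1}(x)g_i(x)\\
&\qquad+\sum_{i\text{ fast}}g_i\Big(\sum_{s,t}f_{ist}(\cdot)\Big)+2n\sum_{s,\ell,t}\alpha_s\|\hat\phi_{s\ell t}-\phi_{s\ell t}\|\\
\text{s.t.}\quad&\sum_wz_{ist}(x,w)=\mu_{it}(x),\\
&f_{ist}(x,k)=\alpha_s\sum_{\ell,w}\nu_{s\ell}(i)\,z_{ist}(x,w)\,\gamma_{s\ell t}(k\mid w),\\
&\mu_{i,t+1}(x)=\mu_{it}(x)+\sum_{s,k}\big[f_{ist}(x-e_k,k)-f_{ist}(x,k)\big]\qquad(i\text{ slow}),\\
&\hat\phi_{s\ell t}(w)=\sum_{i,x}\nu_{s\ell}(i)\,z_{ist}(x,w).
\end{aligned}
$$

Terms at states with a negative coordinate are zero, and the convex piecewise-linear terms are linearized in the usual way. The last term of the objective charges for the gap between guessed and induced offers. The algorithm solves $\mathrm{LP}(\phi)$ for every guess and runs LC on the best solution. Short horizons are handled separately in the proof.

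## 7 Limits on Decomposition and Computation

**Large lifts.** Call a policy *local* if its randomized decision depends only on the period, the order, and the counters of the items in that order. IBC is local. When the same two slow items are repeatedly bought together, an order for one of them should be handled according to the stock of the other. No local policy can do this.

**Proposition 3** *There is a constant $c>0$ such that, for all large $T$ and all integers $1\le m\le T/3$, some instance with $n=K=2$ has $\rho=(1+m/4)/T$, and every local policy on it costs at least $J^*+c\rho T$.*

**Many segments.** The bookseller had to choose which warehouse to drain first. When different classes of items have conflicting interests, these choices encode a maximum cut.

**Theorem 4** *There is $\varepsilon_0>0$ such that the following holds for every fixed $\rho_0>0$. On segmented instances with $n=2$, $K=3$, and $\rho\le\rho_0$, with $T$ given in unary, it is NP-hard to approximate $J^*$ within $\varepsilon_0T$. No polynomial-time policy has expected cost at most $J^*+\varepsilon_0T/2$ on all these instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

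The reduction maps a cubic graph on $m$ vertices to an instance with $4m$ segments. So replacing $2^{cR}$ by $2^{o(R)}$ in Theorem 3 would give a randomized subexponential-time approximation scheme for maximum cut on cubic graphs.

## 8 Conclusion

Large inventories are not needed for multi-item fulfillment to simplify. With bounded order size, number of facilities, and costs, it is enough that total volume be large relative to the lifts between items. Item-level prices are then asymptotically optimal, although choosing them is in general a hard coordination problem.

Three questions remain. The first is the true rate in $\rho$, since our upper and lower bounds are far apart. The second is the best approximation ratio attainable in polynomial time when $R$ is large. The third is whether the decomposition survives when replenishment is optimized together with fulfillment.

## APPENDIX A: Proofs

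**Proof of Lemma 1.** Let $G_{ii'}=p_{ii'}/\sqrt{p_ip_{i'}}$. Bounding the maximum in the definition of $\rho$ by a sum gives $\rho T\le1+\sum_{i,i'}G_{ii'}^2$.

The symmetric matrix $G$ is similar to the nonnegative matrix $(p_{ii'}/p_i)$, whose row sums are less than $n$. So its eigenvalues have modulus at most $n$, and $\sum G_{ii'}^2\le n^2\,\mathrm{rank}(G)$.

With segments, $(p_{ii'})=\sum_s\alpha_s\sum_{\ell\ne\ell'}\nu_{s\ell}\nu_{s\ell'}^\top$, which has rank at most $nR$. ■

**Proof of Lemma 2.** For each slow item, construct a Markov chain $(X_{it},Y_{it})$ started at $(0,0)$. The first coordinate jumps with probabilities $a_{it}(\cdot\mid X_{it})$, and the second with probabilities $r_{it}(\cdot\mid X_{it})$. Couple them so that both jump by $e_k$ with the smaller of the two probabilities. The expected distance between their increments is then at most $\|a_{it}-r_{it}\|$, evaluated at $X_{it}$. Hence $\sum_i\mathbf E\|X_{i,T+1}-Y_{i,T+1}\|\le D(\Pi)$.

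Define a rule $\pi'$ as follows. Given the states $y_q$, draw each $x_i$ independently from the law of $X_{it}$ given $Y_{it}=y_i$, and then draw $\sigma$ from $\pi_t(\cdot\mid\omega,x_q)$.

We claim that the consistent plan of $\pi'$ has marginals $\mathrm{Law}(Y_{it})$. Suppose this holds in period $t$. Then the pairs $(x_i,y_i)$ are independent, with the laws of $(X_{it},Y_{it})$. So $(\omega,\sigma)$ has the same law as under $P_t$, and

$$r'_{it}(k\mid y)=\mathbf E[r_{it}(k\mid X_{it})\mid Y_{it}=y].$$

The right side is the jump probability of $Y_i$ given its current value, so the claim holds in period $t+1$.

The shipping costs and the vectors $U_i$ are therefore unchanged. The slow-item penalties rise by at most $D(\Pi)$. ■

**Proof of Lemma 3.** We modify the objective in two ways. Add $\varepsilon\,\mathbf E_{P_t}[\ln\pi_t(\sigma\mid\omega,x_q)]$ in each period. For each fast item, replace $g_i$ by $\hat g_i(u)=\sum_{k\ge2}\ln(1+e^{u_k-S_{ki}})$. There are at most $nT/L$ fast items, so the objective changes by at most $\varepsilon Tn\ln K+KnT/L$.

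Only finitely many states are reachable, so the modified objective has a minimizer among consistent plans. This minimizer has cost at most $J_{PF}+O(\varepsilon T)$. For each fast item, set $v_i=\nabla\hat g_i(U_i)\in[0,1]^K$.

Hold the rules from period $t$ onward fixed. Let $\Phi_t$ be the modified cost from period $t$ onward, viewed as a function of the slow marginals $\mu_{it}$ and the accumulated fast usages $u_i$. This function is smooth. We prove by backward induction that, along the minimizer, its linearization is

$$\sum_{i\text{ slow}}\sum_yV_{it}(y)\mu_{it}(y)+\sum_{i\text{ fast}}v_i\cdot u_i+\text{constant}.$$

This is true at $T+1$. Assume it at $t+1$. Up to a constant, the period-$t$ cost plus the linearization of $\Phi_{t+1}$ equals

$$\sum_{i\text{ slow}}\sum_yV_{i,t+1}(y)\mu_{it}(y)+\sum_{i\text{ fast}}v_i\cdot u_i+\mathbf E_{P_t}\Big[C_\omega(\sigma)+\sum_{i\in q}v_{it}(\sigma(i)\mid x_i)+\varepsilon\ln\pi_t\Big].\tag{6}$$

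For each $(\omega,x_q)$, the conditional expectation of the bracket is convex in $\pi_t(\cdot\mid\omega,x_q)$. Its unique minimizer is (1), and its minimum is the smin in (2).

Suppose that the rule differed from (1) at a pair $(\omega,x_q)$ of positive probability. Moving it a fraction $h$ toward (1) would lower (6) by at least a positive multiple of $h$, while the linearization error is $o(h)$. This contradicts optimality. At pairs of probability zero we redefine the rule to be (1), which changes neither the marginals nor the objective. Differentiating (6) in $\mu_{it}(y)$ now gives (2) and completes the induction.

For the bounds on prices, rewrite (2) as

$$V_{it}(y)=(1-p_i)V_{i,t+1}(y)+\sum_{\omega\ni i}\lambda_\omega\,\mathbf E\operatorname{smin}_\sigma\Big\{C_\omega(\sigma)+V_{i,t+1}(y+e_{\sigma(i)})+\sum_{i'\in q\setminus\{i\}}v_{i't}(\sigma(i')\mid x_{i'})\Big\}.$$

The operator smin is monotone and commutes with adding a constant. By induction, all increments $V_{it}(y+e_k)-V_{it}(y)$ lie in $[0,1]$. Consequently, changing $y$ changes the smin in (2) by at most 1, which gives $|v_{it}-v_{i,t+1}|\le p_i$. ■

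**Proof of Proposition 2.** We bound nominal costs. Let $\bar p_i$ be the probability of an irregular order containing $i$, so that $\sum_i\bar p_i\le n\rho/\delta$.

*Exact marginals.* Given the entire past, the ledger of a slow item jumps by $e_k$ with probability $\min\{a_k,\hat r_k\}+(a_k-\hat r_k)^+=a_k$. Hence $X_{it}$ has law $\mu_{it}$.

*Approximate independence.* When the second bullet of Step 3 is reached, it adds a vector with probability $(\sum_ka_k-\kappa)/(1-\kappa)\le p_i$. So, given the past, two slow ledgers both jump with probability at most

$$\delta Tp_ip_{i'}+3p_ip_{i'}\le4\delta L^2/T.$$

Fix a set of at most $2n$ slow items. Compare the conditional law of their increments with the product of its marginals. Under either law, two or more jumps have probability $O(\delta L^2/T)$. Each outcome with exactly one jump therefore has its marginal probability, up to $O(\delta L^2/T)$. The two laws are thus $O(\delta L^2/T)$ apart. Coupling period by period shows that

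$$\text{any }2n\text{ or fewer ledgers at time }t\text{ have a joint law within }O(\delta L^2)\text{ of }\textstyle\bigotimes_i\mu_{it}\text{ in TV.}\tag{7}$$

Since $\delta L^2\le\xi$, the expected shipping cost is within $O(\xi T)$ of that of the plan.

*Concentration of the rates.* Fix any item $i$, a facility $k$, and a period $t$. For regular $\omega\ni i$, let $Y_\omega$ be $\pi_t(\sigma(i)=k\mid\omega,X_{qt})$ minus its $\mathbf E_y$-expectation at $y=X_{it}$. Then $|Y_\omega|\le1$.

If $\omega$ and $\omega'$ share no slow item other than $i$, then $Y_\omega Y_{\omega'}$ has mean zero under the product law. By (7), its true mean is $O(\delta L^2)$. The remaining pairs are covered by (3). Hence $\mathbf E(\sum_\omega\lambda_\omega Y_\omega)^2=O(\delta L^2p_i^2)$, and

$$\mathbf E\|\hat r_{it}-r_{it}(\cdot\mid X_{it})\|\le O(L\sqrt\delta)\,p_i+\bar p_i.\tag{8}$$

*Penalties.* For a slow item, the increments of the counter and the ledger differ in expected norm by at most $\bar p_i+\mathbf E\|\hat r_{it}-a_{it}(\cdot\mid X_{it})\|$. Let $\Delta$ be the sum of these expected differences over slow items and periods. By (8) and the exact marginals,

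$$\Delta\le D(\Pi)+O(\xi T).$$

The slow-item penalties exceed those of the plan by at most $\Delta$.

For a fast item, each coordinate of $N_{i,T+1}-U_i$ is the sum of a martingale and a drift. The martingale has variance at most $Tp_i$, so its mean absolute value is at most $\sqrt{Tp_i}\le\varepsilon Tp_i$. The expected absolute drift in each period is at most the right side of (8) plus $\bar p_i$. Summing over items proves (a).

*Part (b).* Run IBC and LC with the plan $\Pi^\varepsilon$ on the same orders. Here $\Delta=O(\xi T)$. Declare a slow item *spoiled* once its ledger and its counter under LC receive different increments, or once it appears in an order with an already spoiled item.

An unspoiled item has an IBC counter equal to its ledger. So the two policies can be coupled to choose the same assignment for every order with no spoiled item.

Let $u_t$ be the expected number of spoiled items at the start of period $t$. The order in that period contains one with probability at most $u_tL/T$. Thus $u_{t+1}\le(1+nL/T)u_t+\Delta_t$, where $\sum_t\Delta_t=\Delta$. It follows that $u_t\le e^{nL}\Delta$.

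The policies therefore differ on at most $Le^{nL}\Delta$ orders in expectation. Each such order changes the nominal cost by $O(1)$, which proves (b). ■

**Proof of Theorem 3.** It suffices to obtain a loss of $O(\varepsilon T)$ and then rescale $\varepsilon$.

*Short horizons.* Suppose that $T<(1+n^3R)\varepsilon^{-(8n+5)}$. For each item with $Tp_i<\varepsilon$, replace $g_i$ by a charge of 1 for each unit assigned to a facility with $S_{ki}=0$. This understates $g_i$ by at most the number of requests after the first, whose mean is at most $(Tp_i)^2\le\varepsilon Tp_i$. These items then need no state.

At most $nT/\varepsilon$ items remain, and their counters sum to at most $nT$. So the dynamic program for the modified nominal cost has at most $2^{nT+KnT/\varepsilon}\le2^{cR}$ states. We solve it exactly.

From now on, assume the opposite inequality. By Lemma 1, $\rho\le\varepsilon^{8n+5}$.

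*Every LP solution gives a policy.* Put $a_{it}(k\mid x)=\sum_sf_{ist}(x,k)/\mu_{it}(x)$, taking zero at states of zero mass. Then $\sum_ka_{it}(k\mid x)\le p_i$, and the chain has marginals $\mu_{it}$.

Define the rule as follows. Draw $s$ from its conditional law given $\omega$. Let each item draw an offer from $z_{ist}(x_i,\cdot)/\mu_{it}(x_i)$, choosing arbitrarily at states of zero mass. Then apply $\Gamma_s$.

Under $P_t$, given $s$, the offers in different slots are independent with laws $\hat\phi_{s\ell t}$. So the fixed costs and the flows $\mu r$ of this plan are given by the LP formulas with $\hat\phi$ in place of $\phi$.

Let $e=\alpha_s\sum_\ell\|\hat\phi_{s\ell t}-\phi_{s\ell t}\|$. For segment $s$ and period $t$, the substitution changes the fixed cost by at most $ne/2$, the variable cost by at most $ne/2$, and the flows by at most $ne$ in total norm. The change in flows bounds the defect and the change in fast-item penalties.

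Hence $J(\Pi)+D(\Pi)$ is at most the LP objective. By Proposition 2(a) with $\delta=\varepsilon^{8n+4}$, LC costs at most the LP objective plus $O(\varepsilon T)$. For fixed $n$ and $K$, the numbers of states and possible orders are polynomial. So both the LP and LC take polynomial time.

*Some guess has a good solution.* Take the plan $\Pi^\varepsilon$. Throughout a block starting at $t_0$, let item $i$ in state $x$ offer segment $s$ the vector $(c_{kij_s}+v_{it_0}(k\mid x))_k$, rounded down to $\mathcal W$. By Lemma 3, each coordinate is within $2\varepsilon^4$ of its unrounded value at any time in the block. So $\Gamma_s$ is within $O(\varepsilon^3)$ of (1) in total variation.

Choose $\phi$ within $\varepsilon^4$ of the laws of these offers under the marginals of $\Pi^\varepsilon$ at $t_0$. Those marginals move by at most $\varepsilon^4$ within the block. Let the LP constraints determine the remaining variables from these offers. In every state, the resulting assignment rates of item $i$ are within $O(\varepsilon^3p_i)$ of those in $\Pi^\varepsilon$.

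For a slow item, the two chains can therefore be coupled so that they separate with probability $O(\varepsilon^3Tp_i)=O(\varepsilon)$. From that point on, they make $O(L)$ jumps in expectation. Their penalties thus differ by $O(\varepsilon Tp_i)$. The same bound holds for fast items, directly from the rates.

It also follows that $\|\hat\phi_{s\ell t}-\phi_{s\ell t}\|=O(\varepsilon)$, and that shipping costs differ by $O(\varepsilon)$ per period. The LP value is at most $J(\Pi^\varepsilon)+O(\varepsilon T)$. By Lemma 3 and Proposition 1, this is at most $J^*+O(\varepsilon T)$. ■

**Proof of Proposition 3.** Take $m$ disjoint pairs of items $\{u,v\}$, with one unit of each item at facility 2. Each of the orders $\{u\}$, $\{v\}$, and $\{u,v\}$ has probability $1/T$, and the remaining probability goes to the empty order. The three kinds of order come from regions with back-up fixed costs $1/20$, $1$, and $1$. All other costs are zero. Each pair has lift $T/4$, which gives the stated $\rho$.

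The optimal value function is a sum over pairs. The loss of any policy is the expected sum of the nonnegative Bellman gaps of its actions. For $t\le T/2$ and large $T$, three actions have gaps bounded below.

- *Sending $\{v\}$ to the back-up when both items are in stock.* The saved unit is worth at most the probability of another order for this pair. The gap is at least $0.04$.
- *Serving $\{u\}$ from stock when both items are in stock.* By keeping $u$, and serving whichever of $\{v\}$ and $\{u,v\}$ comes first, one gains 1 whenever $\{u,v\}$ arrives later and $\{v\}$ does not. This event has probability at least $0.2$, so the gap is at least $0.15$.
- *Sending $\{u\}$ to the back-up when only $u$ is in stock.* The saved unit helps only if $\{u\}$ arrives again. The gap is at least $1/60$.

Fix a pair and a period $t\in[T/4,T/2]$. With probability $\Omega(1/T)$, period $t$ brings $\{u\}$ as the first order of the pair. With probability $\Omega(1/T)$, it brings $\{u\}$ after exactly one earlier order, namely $\{v\}$.

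The counter of $u$ is zero in both cases, so a local policy serves it from stock with the same probability $y$. The expected gap in the first case is at least $0.15y$. In the second case, either the earlier order had gap at least $0.04$, or this one has expected gap at least $(1-y)/60$.

These events are disjoint over $t$. Hence each pair contributes $\Omega(1)$ to the loss, and the total is $\Omega(m)=\Omega(\rho T)$. ■

**Proof of Theorem 4.** Maximum cut is APX-hard on cubic graphs (Alimonti and Kann 2000). On $m$ vertices its value $\mathrm{MC}$ is at least $3m/4$. So, for some constant $c_1>0$, it is NP-hard to approximate $\mathrm{MC}$ within $c_1m$.

*The instance.* Fix a small rational $\eta\le1/18$ and a large integer $M$ with $\eta M$ integral. Let $T=mM(1+3\eta)$. Each vertex has a class of $M$ items, each with one unit at facility 2 and one at facility 3. Slots are uniform on classes. There are two kinds of segment, and each segment has its own region.

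- For each vertex, a single-item segment has probability $M/T$ and back-up fixed cost $18\eta$.
- For each of the $3m$ ordered adjacent pairs $(u,v)$, a two-item segment has probability $\eta M/T$ and back-up fixed cost 1. Shipping the $u$-item from facility 3 costs 1, as does shipping the $v$-item from facility 2.

All other costs are zero. A two-item order is free if its $u$-item ships from 2 and its $v$-item from 3. Otherwise it costs at least 1. Each item expects one single-item request and $6\eta$ two-item requests. Direct calculation gives $\rho\le1/T+2\eta/M\le2/M$.

Let $d_i$ be the number of single-item requests for item $i$, and put $J_0=18\eta\sum_i\mathbf E(d_i-2)^+$.

*Lower bound.* Say that an item *deviates* when, for the first time, one of its first two single-item requests is sent to the back-up. With probability at least $1/3$ no further such request arrives, and the cost $18\eta$ is then additional to $J_0$. The expected extra cost is thus at least $6\eta$ per deviation. This covers the expected number of later two-item orders containing the item. We may therefore count all those orders as costing 1.

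Put $\tau=t/T$. Let $f_0$ and $f_1$ be the fractions of a class that have had zero and one single-item requests before period $t$. By the Poisson approximation for the mean and the Efron–Stein inequality for the variance, they are within $O(M^{-1/2})$ of $e^{-\tau}$ and $\tau e^{-\tau}$ in mean absolute error.

An item that has not deviated holds at most one unit after one such request, and none after two. So, for some $y_u\in[0,1]$, the fractions of class $u$ that have not deviated and are in stock at facilities 2 and 3 are at most $f_0+y_uf_1$ and $f_0+(1-y_u)f_1$.

Sum the probability of a free order over the two orientations of an edge $uv$. Up to the error above, the result is at most

$$2(1+\tau)e^{-2\tau}+\tau^2e^{-2\tau}\big[y_u(1-y_v)+y_v(1-y_u)\big].$$

The brackets sum over edges to at most $\mathrm{MC}$. Put $\kappa_1=3-3\int_0^1(1+\tau)e^{-2\tau}d\tau$ and $\kappa_2=\int_0^1\tau^2e^{-2\tau}d\tau>0$. We obtain

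$$J^*\ge J_0+\eta M\big[\kappa_1m-\kappa_2\mathrm{MC}-O(mM^{-1/2})\big].$$

*Upper bound.* Take a maximum cut. On one side, name facility 2 for the first single-item request of each item and facility 3 for the second. On the other side, reverse the two. Serve a two-item order for free when possible, and from the back-up otherwise.

If two-item orders consumed no stock, this policy would attain the expression above, up to the same order of error. Each two-item order removes at most two units, which adds at most $36\eta$ to the single-item costs. It shares an item with an earlier two-item order with probability at most $12\eta$. There are $3\eta mM$ such orders in expectation. Hence

$$\frac{J^*-J_0}{\eta M}=\kappa_1m-\kappa_2\mathrm{MC}+O\big(m(\eta+M^{-1/2})\big),$$

with an absolute constant.

Choose $\eta$ small, and then $\varepsilon_0$ small relative to $\eta$. Take $M$ large, with $2/M\le\rho_0$. An estimate of $J^*$ within $\varepsilon_0T$ then determines $\mathrm{MC}$ within $c_1m$. Simulating a policy whose loss is at most $\varepsilon_0T/2$ gives such an estimate with high probability. ■
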